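# Exact Algorithms and Conditional Lower Bounds for the Capacitated Vehicle Routing Problem in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

We study the worst-case time needed to solve the capacitated vehicle routing problem (CVRP) exactly when its $n$ customers lie in the plane, distances are Euclidean and not rounded, and there are $M$ vehicles. We describe one dynamic program, in the real-RAM model, and analyze it for three kinds of demand. For arbitrary demands and polynomially bounded capacity, it runs in time $2^{O(\sqrt{nM}\log n)}$. For a fixed number of distinct demand values, it runs in time $2^{O((\sqrt n+M)\log n)}$. Under the exponential time hypothesis, both exponents are optimal up to the logarithmic factor for every polynomial growth rate of the fleet, the second as soon as eight demand values are allowed. For unit demands and polynomially bounded integer coordinates, it runs in time $2^{O(n^{2/3}\log^{4/3}n)}$ for every capacity and every fleet size. We do not prove that the exponent $2/3$ is optimal.

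*Subject classifications:* transportation: capacitated vehicle routing; dynamic programming: geometric decomposition; analysis of algorithms: computational complexity.

## Introduction

In the capacitated vehicle routing problem (CVRP), $M$ vehicles of capacity $Q$ leave a depot, supply $n$ customers, and return, and the total distance must be as small as possible. Most instances on which exact methods are tested are sets of points in the plane.

The number of customers alone is a poor guide to the difficulty of such instances. The branch-and-cut method of Baldacci et al. (2004) solved an instance with 134 customers but left several with 75 customers unsolved. On random instances of equal sizes, it solved 66 of 80 with three vehicles and 24 of 80 with eight. This suggests a question about the problem itself: how much does the plane help an exact method, and how does the answer depend on the fleet and the demands? The relevant earlier work falls into four groups.

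(i) *Flow formulations.* Baldacci et al. (2004) describe a route by two opposite flows, the load and the empty space of the vehicle. Letchford and Salazar-González (2006) show that this model gives the same linear programming bound as the one-commodity model of Gavish and Graves (1979). Branch-and-cut methods built on these models come with no subexponential guarantee.

(ii) *Dynamic programming for arbitrary costs.* The recursion of Bellman (1962) and Held and Karp (1962) solves the traveling salesman problem (TSP) in time $2^n$, up to a polynomial factor. Mai (2026) obtains the same bound for the CVRP with binary-encoded data. Döring et al. (2025) study parameters of a given road network, such as its treewidth. For the bin-packing part of the problem, Bringmann et al. (2026) prove tight lower bounds in terms of the number of bins.

(iii) *Geometric separators.* The planar TSP can be solved in time $n^{O(\sqrt n)}$ (Kann 1992, Hwang et al. 1993, Smith and Wormald 1998). De Berg et al. (2018) improve this to $2^{O(\sqrt n)}$ and show that $2^{o(\sqrt n)}$ is impossible under the exponential time hypothesis (ETH). These methods rely on the fact that two crossing edges, or many nearby long edges, can be exchanged for shorter ones. In the CVRP, such an exchange between two routes changes their loads and is usually infeasible.

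(iv) *Approximation.* For unit demands in the plane, the tour partitioning method of Haimovich and Rinnooy Kan (1985) was followed by approximation schemes for arbitrary capacity (Das and Mathieu 2015, Sitters 2025). These schemes modify an optimal solution at a small cost, so they do not give exact algorithms of the kind sought here.

This paper gives the bounds in Table 1. The first upper bound is what one would expect from (iii), because each route is an optimal tour of its own customers. The main contributions are the other two upper bounds and the first two lower bounds. In particular, with a bounded number of demand values, up to $\sqrt n$ vehicles can be routed in essentially the time needed for one. With unit demands, the exponent stays polynomially below $n$ however large the fleet is. To our knowledge, no algorithm with running time $2^{O(n^{c})}$, $c<1$, was known for the planar unit-demand problem with arbitrary capacity.

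**Table 1.** Logarithm of the running time, ignoring factors of $\log n$.

| Demands | Upper bound | Lower bound under ETH |
|---|---|---|
| Arbitrary, $Q$ polynomial in $n$ | $\sqrt{nM}$ | $\sqrt{nM}$ |
| A fixed number $t$ of values | $\sqrt n+M$ | $\sqrt n+M$, for $t\ge 8$ |
| Unit, polynomially bounded integer coordinates | $\min\{\sqrt n+M,\ n^{2/3}\}$ | $\sqrt n$ (de Berg et al. 2018) |

*Note.* The first two lower bounds hold for $M=O(n^\alpha)$, for each fixed $\alpha\in[0,1]$; see Theorem 3.

Section 1 defines the problem and states the results. The dynamic program is described in §2. It is analyzed for general demands in §3 and for unit demands in §4. The lower bounds are derived in §5, and §6 lists what remains open. Longer proofs are in the appendix.

## 1. The Planar CVRP and the Main Results

**Problem Description.** Node 0 is the depot and $V'=\{1,\dots,n\}$, $n\ge2$, is the set of customers. Each node is a point of the plane, and several nodes may share a point. The cost $c_{ij}$ is the Euclidean distance between $i$ and $j$. Customer $i$ has an integer demand $q_i$ with $1\le q_i\le Q$.

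A *route* is a closed tour through the depot and a nonempty set of customers of total demand at most $Q$. A *solution* consists of exactly $M\le n$ routes that serve each customer once. We seek a solution of least total length, or a report that none exists. The variants with at most $M$ routes, or with a free fleet, are solved by trying every fleet size.

### 1.1. Notation

An edge is *inner* if both of its ends are customers. For a route $R$, let $c(R)$ be its length and $\lambda(R)$ the length of its inner edges. Let $t$ be the number of distinct demand values, and let $\Lambda$ be the set of total demands, not exceeding $Q$, of subsets of $V'$. Then
$$|\Lambda|\le\min\{Q+1,\ (n+1)^t\},$$
and $\Lambda$ can be computed in time polynomial in $n$ and $|\Lambda|$. All squares and rectangles are axis-parallel.

Two facts are used throughout. Skipping a point never lengthens a closed walk. Any $k$ routes of an optimal solution are a cheapest way to serve their customers with $k$ routes.

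As is usual for exact Euclidean algorithms, time is measured on a real RAM with square roots, so that sums of distances can be compared.

### 1.2. Results

**Theorem 1.** *The planar CVRP can be solved in time $(n|\Lambda|)^{O(w)}$, where*
$$w=\min\{\sqrt{nM},\ \sqrt t\,(\sqrt n+M)\}.$$
*In particular, the time is $2^{O(\sqrt{nM}\log n)}$ if $Q$ is polynomial in $n$, and it is $2^{O((\sqrt n+M)\log n)}$ for fixed $t$ and any $Q$.*

**Theorem 2.** *Suppose that all demands equal 1 and that the customers have integer coordinates of absolute value less than $2^b$, where $b\ge\log_2 n$. Then the planar CVRP can be solved in time $n^{O(w)}$, where*
$$w=\min\{\sqrt n+M,\ \ \sqrt{nQ}+bQ^2,\ \ n^{2/3}b^{1/3}\}.$$
*For $b=O(\log n)$, the time is $2^{O(n^{2/3}\log^{4/3}n)}$ for all $Q$ and $M$.*

**Theorem 3.** *Fix $\alpha\in[0,1]$ and consider instances with $M=O(n^\alpha)$ whose capacity and integer coordinates are polynomially bounded in $n$. Let $\beta=(1+\alpha)/2$ if the demands are arbitrary, and let $\beta=\max\{1/2,\alpha\}$ if they take at most eight values. In either case, 3-SAT with $N$ clauses reduces in polynomial time to such instances with $n=\Theta(N^{1/\beta})$.*

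An algorithm with running time $2^{o(n^\beta)}$ would therefore solve 3-SAT in time $2^{o(N)}$ in the same model of computation. ETH excludes this (Impagliazzo et al. 2001). Replacing $\beta$ by $\beta-\epsilon$ would even give time $2^{O(N^{1-\epsilon/\beta})}$ for 3-SAT. In both cases, Theorem 1 gives time $2^{O(n^\beta\log n)}$.

## 2. A Dynamic Program Based on Flows

In the two-commodity model, a vehicle traveling from $i$ to $j$ defines a load $x_{ij}$ and an empty space $x_{ji}=Q-x_{ij}$. Once these values are known, feasibility can be checked one customer at a time.

A *loaded arc* is a triple $(i,j,x)$ with $i\ne j$ and $x\in\Lambda$. A set of loaded arcs is *balanced at* customer $i$ if exactly one of its arcs enters $i$, exactly one leaves $i$, and the load on the first exceeds the load on the second by $q_i$.

Suppose that a set is balanced at every customer. Loads decrease strictly along its paths, so every cycle contains the depot. Loads lie in $[0,Q]$, so every cycle is a route. Conversely, every solution gives such a set if each arc is labeled with the demand still to be delivered on its route.

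### 2.1. Boxes and Width

Order the customers by abscissa, and also by ordinate, breaking ties by index. A *box* is a nonempty intersection of an interval of the first order with an interval of the second. There are $O(n^4)$ boxes. A *split* divides a box into two boxes at a threshold in one of the orders.

A solution has *width at most $w$* if $V'$ can be split recursively into single customers so that every box $S$ that arises is joined to $V'\setminus S$ by at most $w$ edges of the solution. Edges at the depot are not counted.

### 2.2. The Recursion

Fix $w\ge2$. A state $(S,B,m)$ consists of a box $S$, a set $B$ of at most $w$ loaded arcs between $S$ and $V'\setminus S$, and a number $m\in\{0,\dots,M\}$ of arcs from the depot to $S$.

For $S=\{i\}$, consider the pairs of loaded arcs $(j,i,x)$ and $(i,k,x-q_i)$ that agree with $B$ and $m$. This means that $B$ consists of those arcs of the pair that avoid the depot, and that $m$ is 1 if $j=0$ and 0 otherwise. The pair costs $c_{ji}$, plus $c_{i0}$ if $k=0$. Let $F(S,B,m)$ be the least such cost. For larger boxes, define
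$$F(S,B,m)=\min\{F(S_1,B_1,m_1)+F(S_2,B_2,m_2)\}. \tag{1}$$
The minimum is over all splits of $S$ into $S_1$ and $S_2$ and all states satisfying three conditions:

- $m_1+m_2=m$.
- $B_1$ and $B_2$ contain the same loaded arcs between $S_1$ and $S_2$.
- The other arcs of $B_1\cup B_2$ form $B$.

An empty minimum is $+\infty$.

**Lemma 1.** *The table $F$ can be computed in time $(n|\Lambda|)^{O(w)}$. If $F(V',\emptyset,M)$ is finite, it yields a solution of that cost. Every solution of width at most $w$ costs at least $F(V',\emptyset,M)$.*

*Proof.* See the appendix. □

### 2.3. From Length to Width

It remains to show that some optimal solution has small width. For this purpose only, move each customer $i$ by $(i\delta,i\delta)$, where $\delta>0$ is small. The customers then have distinct abscissas and distinct ordinates, and the boxes do not change. There are finitely many solutions, so for small $\delta$ an optimal solution of the perturbed instance is optimal for the original one. We work with such a solution in §§3 and 4.

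**Lemma 2.** *Suppose that, for every $r>0$ and every open square of side $r$, the inner edges of a solution have total length at most $wr$ inside the square. Then the solution has width at most $24w$.*

*Proof.* See the appendix. □

## 3. The Width for General Demands

We use the space-filling curve order of Platzman and Bartholdi (1989).

**Lemma 3.** *Any finite family of points in a square of side $r$ has a linear order, called the* curve order, *with the following property. If $u_1\preceq v_1\preceq u_2\preceq\dots\preceq u_m\preceq v_m$, then $\sum_j|u_jv_j|\le5r\sqrt m$. In particular, any $m$ of the points lie on a path of length at most $5r\sqrt m$.*

*Proof.* Hilbert's curve $f$ maps $[0,1]$ onto the square and satisfies $|f(a)-f(a')|\le5r\sqrt{|a-a'|}$. Order the points by chosen preimages and apply the Cauchy–Schwarz inequality. □

The next lemma uses the patching idea of Karp (1977) and Arora (1998). A route can be cut open inside a square and reconnected along the boundary at a cost that does not depend on the number of pieces. The customers inside can then be redistributed among all the routes at once, provided each route keeps its load.

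**Lemma 4.** *Any $k$ routes of an optimal solution have total length*
$$O\big(r\min\{\sqrt{nk},\ \sqrt t\,(\sqrt n+k)\}\big)$$
*inside any open square of side $r$.*

*Proof.* See the appendix. □

Theorem 1 follows from Lemma 4 with $k=M$, together with Lemmas 2 and 1.

## 4. The Width for Unit Demands

Lemma 4 charges the side of the square to every route that enters it, which is too much for a large fleet. For unit demands we can avoid this charge, because vehicles can be moved from one part of the plane to another.

In §§4.1 and 4.2, $\mathcal R$ is a set of $k\ge1$ routes of an optimal unit-demand solution. Each has at most $U\le Q$ customers, and all these customers lie in a square of side $r$. The depot may be anywhere. Write $h(v)=c_{0v}$.

### 4.1. Reduced Costs

Extend each route of $\mathcal R$ to exactly $U$ *visits* by repeating one of its customers consecutively. This changes neither $c(R)$ nor $\lambda(R)$.

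**Lemma 5.** *No partition of these $kU$ visits into $k$ tours through the depot, with $U$ visits each, is cheaper than $\mathcal R$.*

*Proof.* See the appendix. □

The following is the tour partitioning bound of Haimovich and Rinnooy Kan (1985).

**Lemma 6.** *Any $mU$ visits in a square of side $r$ can be divided into $m$ tours through the depot, with $U$ visits each, of total length at most $\frac2U\sum_v h(v)+O(r\sqrt{mU})$.*

*Proof.* By Lemma 3, the visits lie on a cycle of length $O(r\sqrt{mU})$. Cut the cycle into paths of $U$ visits, with a uniformly random offset, and join the ends of each path to the depot. Each visit is first in its path with probability $1/U$ and last with probability $1/U$. □

Write an extended route as $R=(0,v_1,\dots,v_U,0)$, oriented so that $h(v_1)\le h(v_U)$. Put $h_j=h(v_j)$ and $h_0=h_{U+1}=0$. Let $\ell_j$ be the length of the edge that follows the $j$th visit, $0\le j\le U$, where $\ell_0$ is the length of the edge leaving the depot.

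On this edge, a vehicle of capacity $U$ has load $U-j$ and empty space $j$. The normalized difference of the two commodities is $\varphi_j=(U-2j)/U$. Using $h$ as a node potential, define the *reduced cost*
$$\varepsilon(R)=\sum_{j=0}^U\big(\ell_j-\varphi_j(h_{j+1}-h_j)\big)=c(R)-\frac2U\sum_{j=1}^Uh_j. \tag{2}$$
The second expression follows by summation by parts. Because $|h_{j+1}-h_j|\le\ell_j$,
$$\varepsilon(R)\ge\sum_{j=0}^U(1-|\varphi_j|)\,\ell_j\ge0. \tag{3}$$
Lemmas 5 and 6 give
$$\sum_{R\in\mathcal R}\varepsilon(R)=O(r\sqrt{kU}). \tag{4}$$
Finally, $\lambda(R)=c(R)-h_1-h_U$, and $h_1,\dots,h_U$ differ by at most $\sqrt2\,r$. Hence
$$\lambda(R)\le\varepsilon(R)+3r. \tag{5}$$

By (3) and (4), the middle parts of the routes, where the vehicle is about half full, are short. The edges near the ends of a route can still be long, because a vehicle can serve a customer on its way out at almost no reduced cost. The next exchange limits these edges.

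### 4.2. An Exchange That Relocates Vehicles

Assume $U\ge16$, and let $g$ be the power of two with $U/8<g\le U/4$. Fix a position $a$ with $\lceil U/4\rceil\le a<\lceil U/4\rceil+g$; its value is chosen in the appendix. Call $v_a$ the *anchor* of its route. Positions always refer to the original extended routes.

List the routes in the curve order of their anchors and form $\lfloor k/g\rfloor$ groups of $g$ consecutive routes. The remaining routes are left unchanged.

*Step 1.* Move the first visit of every grouped route to a common *pool*. Each of these routes now has one vacancy and is declared active.

*Step 2.* For $s=1,2,4,\dots,g/2$, do the following in every group. Each block of $s$ consecutive routes contains one active route, which has $s$ vacancies. Pair the two active routes in each block of $2s$ routes, and choose one of them as *donor* by a fair coin. The donor gives its visits in positions $a+s,\dots,a+2s-1$ to the other route, which becomes full and inactive. The donor stays active with $2s$ vacancies.

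*Step 3.* Each group ends with one active route, which has $U-g$ visits. Delete this route and move its visits to the pool. The pool now holds exactly $U$ visits per group. Serve it by Lemma 6, with one new route per group.

The result again consists of $k$ routes with $U$ visits each. The deleted vehicles had to travel as far as their farthest customers. The new vehicles travel less far on average, because many of their visits were first on their routes. Step 2 gathers the vacancies cheaply: it transfers only visits from the short middle parts, and each transfer of more visits happens proportionally less often.

**Lemma 7.** $\displaystyle\sum_{R\in\mathcal R}\lambda(R)=O\big(r\min\{\sqrt{kU}+k,\ U\sqrt k\}\big).$

*Proof.* See the appendix. □

The bound $U\sqrt k$ replaces the packing property of the TSP. If every route of $\mathcal R$ contains two customers at distance $\Omega(r)$, then $k=O(U^2)$.

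### 4.3. The Resulting Width

**Lemma 8.** *Under the assumptions of Theorem 2, the inner edges of an optimal solution of the perturbed instance have total length*
$$O\big(r\min\{\sqrt{nQ}+bQ^2,\ n^{2/3}b^{1/3}\}\big)$$
*inside any open square of side $r$.*

*Proof.* See the appendix. □

Theorem 2 follows from Lemmas 8, 2, and 1, because $|\Lambda|\le n+1$. The term $\sqrt n+M$ comes from Theorem 1.

## 5. Lower Bounds on the Running Time

Both reductions use customers that lie where two routes may cross. Such a customer can be served at no extra cost by either route.

### 5.1. Arbitrary Demands

**Lemma 9.** *Let $K\ge1$ and let $s\ge2$ be even. A 3-SAT formula with at most $Ks$ variables and at most $Ks$ clauses can be transformed, in time polynomial in $Ks$, into a planar CVRP instance and a bound $z$. The formula is satisfiable if and only if there is a solution of cost at most $z$. The instance has $M=3K$ vehicles, $n=\Theta(Ks^2)$ customers, and at most $6K+1$ demand values. Its capacity and integer coordinates are polynomial in $n$.*

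The construction overlays $3K$ point sets, each with $\Theta(s^2)$ points and $2^s$ optimal tours. It uses ladders with two traversals, as in Papadimitriou (1977) and Itai et al. (1982). Optimality is certified by disjoint disks, as in Jünger and Pulleyblank (1993).

**Frames.** Put $G=48(s+1)$ and place the depot at $(-96,-96)$. A *frame* has a scale $\kappa\in\{1,2\}$ and an offset $\theta\in(-3,10)$. With $y_j=48j+\theta$, take the closed polygon with corners
$$(-96,-96),\ (-48,-96),\ (-48,y_1),\ (G+48,y_1),\ (G+48,y_2),\ (-48,y_2),\ (-48,y_3),\ \dots,\ (G+48,y_s),\ (-96,y_s).$$

On the side at height $y_j$, place a *ladder*. It consists of:

- the points $(6\kappa a,\ y_j\pm3\kappa)$, for $a=0,\dots,G/(6\kappa)$, each with a disk of radius $3\kappa$;
- the two end points $(-4\kappa,y_j)$ and $(G+4\kappa,y_j)$, each with a disk of radius $2\kappa$.

The two points with the same $a$ form rung $a$. The part between rungs $a$ and $a+1$ is cell $a$. The two lines at heights $y_j\pm3\kappa$ are the rails.

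Place a point with a disk of radius 2 at each corner of the polygon. Fill each remaining straight piece with a chain of touching disks, all of radius 2 except possibly one smaller disk. The centers of all these disks, other than the depot, are the customers of the frame.

**Variables and clauses.** Index the variables, and also the clauses, by pairs $(p,j)$ with $1\le p\le K$ and $1\le j\le s$. We may assume that every clause has three literals, by repeating a literal if necessary. Let $\theta_p=p/(K+1)$. For each $p$, create three frames.

The *variable frame* has scale 1 and offset $\theta_p+6$. The upper rail of its $j$th ladder represents variable $(p,j)$, and the lower rail represents its negation. Write $Y(\ell)$ for the height of the rail of literal $\ell$.

The two *clause frames* have scale 2 and offsets $\theta_p-3$ and $\theta_p+9$, and they are reflected in the line $x=y$. With $X=48j+\theta_p+3$, their $j$th ladders have vertical rails at $X-12,\,X$ and at $X,\,X+12$, respectively.

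If clause $(p,j)$ is $\ell_1\vee\ell_2\vee\ell_3$, add three *test customers* at
$$(X-12,\ Y(\ell_1)),\qquad(X,\ Y(\ell_2)),\qquad(X+12,\ Y(\ell_3)).$$

**Demands.** Number the frames $1,\dots,M$, and let $n_0$ be their total number of customers. In frame $i$, call one customer the *marker* and the other $m_i$ customers *ordinary*. Let $Z-1$ be the number of test customers, and put
$$W=Mn_0+1,\qquad P=2n_0(W+M)+1,\qquad Q=ZP+Z-1.$$
Test customers have demand 1. In frame $i$, ordinary customers have demand $Z(W+i)$ and the marker has demand $Z(P-m_i(W+i))$.

Let $z$ be twice the sum of all radii, counting the disk of the depot once for each frame. Multiplying all lengths by $2(K+1)$ makes the coordinates integral.

*Proof of Lemma 9.* See the appendix. □

### 5.2. Bounded Demands

**Lemma 10.** *A 3-SAT formula with $N$ clauses can be transformed, in polynomial time, into a planar CVRP instance and a bound $z$. The formula is satisfiable if and only if there is a solution of cost at most $z$. The instance has $O(N)$ customers and vehicles, $Q=30$, seven demand values, and integer coordinates of size $O(N^2)$.*

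The logical part of the construction is the known reduction for graph balancing (Ebenlendr et al. 2014). We may assume that each clause has two or three distinct literals and that each literal occurs at most twice. This increases the size of the formula by only a constant factor (Tovey 1984).

Assign a *row* $y\in\{1,2,\dots\}$ to each literal, and a *column* $x\in\{1,2,\dots\}$ to each variable and each clause. Let $G=O(N)$ be an integer larger than all these numbers. The depot is at the origin, and there is one vehicle for each row and each column. The customers are as follows.

1. Row $y$ has a customer of demand 3 at $(0,y)$ and one of demand 25 at $(G^2,y)$.
2. Column $x$ has a customer of demand 12 at $(x,0)$ and another customer at $(x,G^2)$. The latter has demand 17 if the column belongs to a two-literal clause, and demand 16 otherwise.
3. The column of a variable has a customer of demand 2 in the row of each of its two literals.
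4. The column of a clause has a customer of demand 1 in the row of each of its literals.

Call the customers in items 1 and 2 *outer*. Let $z$ be $MG^2$ plus the sum of their distances from the depot.

*Proof of Lemma 10.* See the appendix. □

### 5.3. Proof of Theorem 3

For arbitrary demands, apply Lemma 9 with $K=\lceil N^{2\alpha/(1+\alpha)}\rceil$ and $s=2\lceil3N/K\rceil$. Then $n=\Theta(N^2/K)=\Theta(N^{2/(1+\alpha)})$ and $M=O(n^\alpha)$.

For at most eight demand values and $\alpha\le1/2$, apply Lemma 9 with $K=1$ and $s=6N$. This gives three vehicles, at most seven values, and $n=\Theta(N^2)$.

For at most eight demand values and $\alpha>1/2$, take the instance of Lemma 10 and let $Z=\lceil N^{1/\alpha}\rceil$. Multiply all demands by $Z$, set $Q=31Z-1$, and add $Z-1$ customers of demand 1 at the depot. A set of old customers fits into a vehicle exactly when it did before. The new customers can join any route at no cost. Every route still contains an old customer, because $M$ old customers have demand above $Q/2$. Thus the answer is unchanged, $n=\Theta(N^{1/\alpha})$, and $M=O(n^\alpha)$. □

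## 6. Conclusions

For the planar Euclidean CVRP, the effect of the fleet on the exponent depends on the variety of the demands. Under ETH, and up to logarithmic factors, the exponent is $\sqrt{nM}$ for arbitrary polynomially bounded demands and $\sqrt n+M$ for any fixed number $t\ge8$ of demand values. With unit demands and polynomially bounded integer coordinates, it is at most $n^{2/3}$ for every fleet. By Lemma 10, ETH excludes any such saving once seven demand values are allowed, even for capacity 30.

Several questions remain open. For unit demands, our bound matches the lower bound for the TSP when $M=O(\sqrt n)$. For larger fleets, we have not closed the gap between $n^{1/2}$ and $n^{2/3}$. We also do not know whether the dependence on $b$ in Theorem 2 is necessary, or how few demand values suffice for the second lower bound.

The results are worst-case bounds for unrounded distances, whereas benchmark instances usually round them. We have not implemented the recursion and make no claim that it competes with branch-and-cut in practice.

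## Appendix

**Proof of Lemma 1.** There are at most $((n+1)^2|\Lambda|+1)^w$ choices of $B$, so the running time follows from (1).

We claim that every finite entry $F(S,B,m)$ is attained by a set $A$ of loaded arcs with the following properties:

- Each arc of $A$ has an end in $S$, and $A$ is balanced at every customer of $S$.
- The arcs of $A$ between $S$ and $V'\setminus S$ form $B$, and $m$ arcs of $A$ leave the depot.
- The entry is the total length of the arcs of $A$ whose head is in $S$ or is the depot.

This holds for single customers. In (1), take the union of the two sets. They agree on all arcs between $S_1$ and $S_2$, so the union is still balanced, and each arc is charged as stated. For $S=V'$, the set $A$ is a solution with $M$ routes.

Conversely, take a solution of width at most $w$ and label its arcs as in §2. Its restrictions to the boxes of its recursive splitting are states that satisfy the three conditions of (1). By induction, $F(V',\emptyset,M)$ is at most its cost. □

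**Proof of Lemma 2.** Start with a closed square that has all customers in its interior. Suppose that a current rectangle contains at least two customers. Let $r$ be the length of its longer side, which we may take to be horizontal.

For each abscissa $\xi$, count the inner edges that meet the vertical segment across the rectangle at $\xi$. The integral of this count is at most the length of the inner edges in the rectangle. This length is at most $2wr$, because the rectangle lies in an open square of side $2r$. Hence some $\xi$ in the middle third, different from every customer abscissa, has count at most $6w$. Cut the rectangle there and continue with both parts.

The perimeter shrinks by a constant factor at each cut, so the process ends. Each side of each rectangle lies on a cutting segment or on the boundary of the initial square, which no inner edge meets. An edge from a customer inside a rectangle to a customer outside meets one of the four sides. There are therefore at most $24w$ such edges. Discarding the cuts that leave all customers on one side gives the required recursive splitting. □

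**Proof of Lemma 4.** Let $\sigma$ be the square, and ignore the routes that do not meet it. Redistribute the customers inside $\sigma$ in any way that gives each route as many customers of each demand value as it had before. Let $T_R$ be a connected network in $\sigma$ that joins the customers now given to route $R$.

The part of $R$ outside $\sigma$ consists of paths whose ends lie on the boundary of $\sigma$. To these paths add:

1. the boundary of $\sigma$, of length $4r$;
2. boundary arcs that pair consecutive points of odd degree, of total length at most $4r$;
3. two copies of $T_R$, and two copies of a shortest segment from $T_R$ to the boundary;
4. two copies of a shortest segment from the depot to the boundary, if the depot is in $\sigma$.

The result is connected and all its degrees are even. Shortcutting an Euler tour gives a route through the old customers of $R$ outside $\sigma$ and its new customers inside. This route is nonempty and has the same load as $R$. Its length is at most the length of $R$ outside $\sigma$ plus $10r+2|T_R|$. By optimality, the total length of the original routes inside $\sigma$ is at most
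$$10rk+2\sum_R|T_R|. \tag{6}$$

For the first bound, do not redistribute. If $R$ has $n_R$ customers in $\sigma$, Lemma 3 gives $|T_R|\le5r\sqrt{n_R}$. The sum of these lengths is at most $5r\sqrt{nk}$, and $k\le\sqrt{nk}$.

For the second bound, join the customers of each demand value in $\sigma$ by a path, using Lemma 3. These paths have total length at most $5r\sqrt{tn}$. Cut each path into consecutive pieces of the sizes that the routes require. Each route receives at most $t$ pieces, which can be linked by a path of length at most $5r\sqrt t$. Hence $\sum_R|T_R|\le5r\sqrt t\,(\sqrt n+k)$, and (6) completes the proof. □

**Proof of Lemma 5.** Consider any such partition. Each customer accounts for at most $U$ visits, so any $j$ of the new tours visit at least $j$ distinct customers. By Hall's theorem, we can choose a distinct customer on each new tour.

Assign each chosen customer to its tour. Assign every other customer to any one tour that visits it, and skip all remaining visits. This gives $k$ nonempty routes, each with at most $U\le Q$ customers, that serve the customers of $\mathcal R$. Their cost is at most that of the partition and at least that of $\mathcal R$. □

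**Proof of Lemma 7.** The first bound follows from (4) and (5).

For the second bound, note that $1-|\varphi_j|\ge2/U$ for $1\le j\le U-1$. By (3), $\lambda(R)\le U\varepsilon(R)/2$. Together with (4), this settles the case $U<16$. Assume $U\ge16$ and apply the exchange of §4.2.

(A) *Choice of $a$.* For $s=1,2,4,\dots,g/2$, let $\pi_s(R)$ be the length of $R$ from position $a$ to position $a+2s-1$. For every allowed $a$, the edges of this path have indices between $U/4$ and $3U/4$. On such edges $|\varphi_j|\le1/2$, so by (3) they have total length at most $2\varepsilon(R)$.

If $a$ is uniform among its $g$ allowed values, each of these edges is counted in $\pi_s(R)$ with probability at most $2s/g$. The expectation of $\pi_s(R)/s$ is thus at most $4\varepsilon(R)/g$. By (4), we can fix $a$ so that
$$\sum_{R}\sum_s\frac{\pi_s(R)}s\le\frac{4\log_2g}{g}\sum_R\varepsilon(R)=O(r\sqrt k). \tag{7}$$
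The last step uses $g>U/8$.

(B) *Cost of Steps 1 and 2.* Removing visits does not lengthen a route. An active route has received nothing. At the start of stage $s$, it has lost only its first visit and those in positions $a+1,\dots,a+s-1$. It therefore still has its anchor and the visits it may be asked to give.

Suppose that $R$ is a donor at stage $s$ and that the anchors of the pair are at distance $d$. The receiving route can go from its own anchor to that of $R$, follow the original path of $R$ to position $a+2s-1$, and return the same way. This adds at most $2d+2\pi_s(R)$.

At stage $s$ there are at most $k/(2s)$ pairs, and they lie in disjoint intervals of the curve order. By Lemma 3, their distances $d$ sum to at most $5r\sqrt{k/(2s)}$. Each grouped route is a donor at this stage with probability $1/(2s)$. By (7), the expected total added length is at most
$$\sum_s10r\sqrt{\frac k{2s}}+\sum_R\sum_s\frac{\pi_s(R)}s=O(r\sqrt k). \tag{8}$$

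(C) *Effect of Step 3.* Let $D$ be the route deleted from a group $\mathcal G$. It is uniformly distributed in $\mathcal G$ and has never received a visit. Deleting it removes its whole original cost $c(D)$.

The pool contains $U\lfloor k/g\rfloor\le8k$ visits. By Lemma 6, the new routes cost at most $O(r\sqrt k)$ plus $2h(v)/U$ for each visit $v$ in the pool. Group $\mathcal G$ contributes the first visits of its $g$ routes and $U-g$ other visits of $D$. Every visit $v$ of $D$ satisfies $2h(v)\le c(D)$. Apart from the terms $O(r\sqrt k)$, the change in cost due to $\mathcal G$ is therefore at most
$$-c(D)+\frac{U-g}U\,c(D)+\frac2U\sum_{R\in\mathcal G}h_1(R)=-\frac gU\,c(D)+\frac2U\sum_{R\in\mathcal G}h_1(R).$$
The expectation of the right-hand side is
$$-\frac1U\sum_{R\in\mathcal G}\big(c(R)-2h_1(R)\big)\le-\frac1U\sum_{R\in\mathcal G}\lambda(R), \tag{9}$$
because $h_1(R)\le h_U(R)$.

(D) *Conclusion.* By Lemma 5, no outcome of the exchange lowers the cost. Hence (8) and (9) show that the grouped routes have total inner length $O(rU\sqrt k)$. Fewer than $g$ routes are not grouped. By (4) and (5), their total inner length is $O(r\sqrt{kU}+rU)$, which is also $O(rU\sqrt k)$. □

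**Proof of Lemma 8.** Put a route in class $j\ge0$ if its number of customers lies in $(2^{j-1},2^j]$. For this class let $U=\min\{2^j,Q\}$. The class contains at most $2n/U$ routes. The sums below range over these values of $U$.

The *diameter* of a route is the largest distance between two of its customers. Consider only the routes with an inner edge that meets the given square $\sigma$. If such a route has diameter at most $\Delta$, where $\Delta\ge r$, then its customers lie in the square of side $3\Delta$ concentric with $\sigma$.

(A) *Diameter at most $r$.* Apply Lemma 7 to each class, with $k\le2n/U$. These routes have total inner length
$$O(r)\sum_U\min\{\sqrt n+n/U,\ \sqrt{nU}\}.$$
Using the second term throughout shows that the sum is $O(\sqrt{nQ})$. Using the second term for $U\le n^{1/3}$, and the first for the $O(\log n)$ other nonempty classes, shows that it is $O(n^{2/3})$.

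(B) *Diameter greater than $r$.* Suppose that $k$ of these routes belong to one class and have diameter in $(\Delta/2,\Delta]$, where $\Delta>r$ is a power of two. Each has inner length greater than $\Delta/2$. Lemma 7 gives $k\Delta/2=O(\Delta U\sqrt k)$, so $k=O(U^2)$.

In the perturbed instance, every distance between two customers lies in $[\delta,2n\delta]$ or in $[1/2,2^{b+3}]$. Because $b\ge\log_2n$, only $O(b)$ values of $\Delta$ occur. The number of routes in this case is therefore
$$O\Big(\sum_U\min\{n/U,\ bU^2\}\Big)=O\big(\min\{bQ^2,\ n^{2/3}b^{1/3}\}\big),$$
where the last bound follows by dividing the sum at $U=(n/b)^{1/3}$. By Lemma 4 with $t=1$, the length of these routes inside $\sigma$ is $O(r)$ times the sum of $\sqrt n$ and their number.

Adding (A) and (B) proves the lemma. □

**Proof of Lemma 9.** Each frame has $\Theta(s^2)$ customers. The claims about the size of the instance are then immediate. We use the coordinates before the final scaling.

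(A) *Each vehicle serves one frame.* The demands of the frame customers are multiples of $Z$ and sum to $MZP$. A vehicle holds at most $ZP$ of this demand, so in any solution each holds exactly $ZP$. Every marker has demand greater than $ZP/2$, so each vehicle has one marker.

For the ordinary customers on the vehicle of marker $i$, the numbers $W+(\text{frame index})$ sum to $m_iW+m_ii$. Their frame indices sum to less than $W$, and $m_ii<W$. Hence there are exactly $m_i$ of them, and their indices sum to $m_ii$. For $i=1$, they must be all the ordinary customers of frame 1. By induction, the same holds for every $i$.

Conversely, a vehicle that serves one frame has room for all the test customers.

(B) *Shortest tours of a frame.* Within one frame, the disks have disjoint interiors. Indeed, nonadjacent sides of the polygon are at distance at least 48, and every disk lies within distance 12 of its side. Two chain disks on adjacent sides have radii at most 2 and are kept apart by the corner disk. Within a ladder, the claim follows from the coordinates.

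The touching pairs are the consecutive disks of the chains, the rungs, the rail edges of the cells, and each end point with the two points of its nearest rung. The last pairs are at distance $5\kappa$.

A tour of the frame and the depot has length at least twice the sum of the radii. Equality holds exactly when every edge joins touching disks. Each point outside the ladders touches exactly two others. A tour attaining equality must therefore cross every ladder by a Hamiltonian path between its end points.

Such a path uses an odd number of the two rail edges in each cell, and hence exactly one. It must then use every rung and alternate between the rails. Each ladder thus has two traversals, which can be chosen independently of the other ladders. In each traversal, one rail is used in all even cells and the other rail is used in no even cell. Call the first rail *selected*.

(C) *Test customers.* By (A) and (B), every solution costs at least $z$. A solution of cost $z$ exists exactly when the traversals can be chosen so that every test customer lies on an edge of one of the tours.

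Test customers lie in the open square $(0,G)^2$, which only rungs and rail edges enter. Both coordinates of a test customer are nonintegral, so it lies on no rung. Its abscissa is congruent to $3+\theta_p$ modulo 12, for some $p$. Its ordinate lies strictly between $48j$ and $48j+12$, for some $j$. It is therefore in an even cell of every ladder on whose rail it lies.

The rails of distinct literals lie on distinct lines, and so do the rails of distinct clauses. Consequently, a test customer lies on a tour exactly when the rail of its literal is selected, or one of the two ladders of its clause selects the vertical rail through it.

These two ladders select one of $X-12,\,X$ and one of $X,\,X+12$. They can cover any two of the three test customers, but not all three. The selected rails of the variable frames form a truth assignment. All test customers can be covered if and only if this assignment satisfies every clause. □

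**Proof of Lemma 10.** Exactly $M$ customers have demand greater than 15, so each vehicle serves one of them. A customer of demand 12 cannot travel with one of demand 25, and two of them cannot travel with one of demand 16 or 17. Thus each customer of demand 16 or 17 travels with exactly one customer of demand 12, which leaves at most two units of capacity. The customers of demand 3 must then travel with those of demand 25, one with each.

Every route therefore contains two outer customers $u$ and $v$, either the left and right ends of rows or the lower and upper ends of columns. Its cost is at least
$$c_{0u}+c_{uv}+c_{v0}\ge c_{0u}+G^2+c_{v0}.$$
Summing over the routes shows that every solution costs at least $z$. Equality holds exactly when each pair $u,v$ belongs to one row or one column, and the route follows the triangle $0uv$.

The customers that are not outer have both coordinates in $[1,G)$. None lies on a segment from the depot to an outer customer, because such a segment has a coordinate less than 1 throughout $[0,G)^2$. A solution of cost $z$ therefore exists exactly when each of these customers can be assigned to its row or its column within the remaining capacities. These capacities are 2 for a row, 2 for the column of a variable, and $|C|-1$ for the column of a clause $C$.

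Suppose that such an assignment exists. The column of a variable takes at most one of its two customers, so the row of at least one of its literals is filled by a customer of demand 2. Declare one such literal false. The column of a clause cannot take all its customers. One of them is taken by a row that has not been filled in this way, and the literal of that row is true.

Conversely, suppose that the formula is satisfied. The row of each false literal takes its customer of demand 2. The row of each true literal takes its at most two customers of demand 1. The columns have room for all remaining customers. □

## References

Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* **45** 753–782.

Baldacci, R., E. Hadjiconstantinou, A. Mingozzi. 2004. An exact algorithm for the capacitated vehicle routing problem based on a two-commodity network flow formulation. *Oper. Res.* **52** 723–738.

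Bellman, R. 1962. Dynamic programming treatment of the travelling salesman problem. *J. ACM* **9** 61–63.

Bringmann, K., A. Dürr, K. Węgrzycki. 2026. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999.

Das, A., C. Mathieu. 2015. A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing. *Algorithmica* **73** 115–142.

de Berg, M., H. L. Bodlaender, S. Kisfaludi-Bak, S. Kolay. 2018. An ETH-tight exact algorithm for Euclidean TSP. arXiv:1807.06933.

Döring, M., J. Fehse, T. Friedrich, P. Marten, N. Mohrin, K. Simonov, F. Soheil, J. Timm, S. Verma. 2025. Parameterized complexity of vehicle routing. *Proc. IPEC 2025*, LIPIcs **358**, Article 10.

Ebenlendr, T., M. Krčál, J. Sgall. 2014. Graph balancing: A special case of scheduling unrelated parallel machines. *Algorithmica* **68** 62–80.

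Gavish, B., S. C. Graves. 1979. The travelling salesman problem and related problems. Working paper 7905, Graduate School of Management, University of Rochester.

Haimovich, M., A. H. G. Rinnooy Kan. 1985. Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.* **10** 527–542.

Held, M., R. M. Karp. 1962. A dynamic programming approach to sequencing problems. *J. SIAM* **10** 196–210.

Hwang, R. Z., R. C. Chang, R. C. T. Lee. 1993. The searching over separators strategy to solve some NP-hard problems in subexponential time. *Algorithmica* **9** 398–423.

Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63** 512–530.

Itai, A., C. H. Papadimitriou, J. L. Szwarcfiter. 1982. Hamilton paths in grid graphs. *SIAM J. Comput.* **11** 676–686.

Jünger, M., W. R. Pulleyblank. 1993. Geometric duality and combinatorial optimization. *Jahrbuch Überblicke Mathematik*. Vieweg, Braunschweig.

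Kann, V. 1992. On the approximability of NP-complete optimization problems. Ph.D. thesis, Royal Institute of Technology, Stockholm.

Karp, R. M. 1977. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Math. Oper. Res.* **2** 209–224.

Letchford, A. N., J.-J. Salazar-González. 2006. Projection results for vehicle routing. *Math. Programming* **105** 251–274.

Mai, T. 2026. Exact capacitated vehicle routing in base-two exponential time. arXiv:2611.40742.

Papadimitriou, C. H. 1977. The Euclidean travelling salesman problem is NP-complete. *Theoret. Comput. Sci.* **4** 237–244.

Platzman, L. K., J. J. Bartholdi III. 1989. Spacefilling curves and the planar travelling salesman problem. *J. ACM* **36** 719–737.

Sitters, R. 2025. An $n^{O(\log\log n)}$ time approximation scheme for capacitated VRP in the Euclidean plane. arXiv:2507.15549.

Smith, W. D., N. C. Wormald. 1998. Geometric separator theorems and applications. *Proc. 39th IEEE Sympos. Foundations Comput. Sci.* 232–243.

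Tovey, C. A. 1984. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* **8** 85–89.
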